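# Capacity of Byzantine Consensus with Bitwise Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the throughput of deterministic, error-free, synchronous Byzantine consensus with $1\le f<n/3$ faults, when validity is required separately for each bit of the input stream. In complete directed networks this requirement can lower the capacity, already with four nodes. The worst-case loss is a factor $\Theta(n)$ for $n\le 3f+2$, and is unbounded for $n\ge 3f+3$. In $(2f+1)$-connected undirected networks whose link capacities are within a constant factor of each other, the loss is only a constant factor. The same algorithm solves $L$ parallel instances of binary consensus with $O(nL)+\mathrm{poly}(n)$ bits on every undirected graph on which one instance can be solved.

## 1 Introduction

Liang and Vaidya [1] defined the capacity of Byzantine consensus in a network with capacity-limited links. They proved an upper bound $I^*$ and showed that complete 4-node networks attain it. Their nodes decide bit after bit, but validity refers to the entire infinite input. Once the fault-free inputs are known to differ anywhere, an algorithm may output a default value forever, and theirs does. This report asks **how much capacity remains if every decided bit must be valid**.

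There are $n$ nodes, of which at most $f$ are faulty. Each node holds an infinite sequence of input bits. We require:

- *Termination*: each fault-free node eventually decides every output bit.
- *Consistency*: all fault-free nodes decide the same sequence.
- *Bitwise validity*: for every $j$, output bit $j$ equals input bit $j$ of some fault-free node.

The *ordinary validity* of [1] constrains the output only when the fault-free sequences are identical. For broadcast the two notions coincide, so the question is specific to consensus.

### 1.1 Models

#### 1.1.1 Network Model

The network $G$ is synchronous and known to all of its nodes, which form the set $V$. By time $t$, the link from $u$ to $v$ carries at most $tc_{uv}$ bits, so its traffic has at most $2^{tc_{uv}}$ possible values. We consider two classes.

- In a *complete* network, every $c_{uv}$ is positive.
- In a *symmetric* network, $c_{uv}=c_{vu}$, and the edges of positive capacity form a $(2f+1)$-connected graph.

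The connectivity condition and $n>3f$ are necessary and sufficient for consensus on an undirected graph [5].

#### 1.1.2 Adversary Model

An omniscient adversary may corrupt up to $f$ nodes at any time, where $1\le f<n/3$. A node is faulty if it is ever corrupted. Algorithms are deterministic and never err. Local computation is not restricted.

### 1.2 Capacity of Bitwise Consensus

Let $b(t)$ be the length of the prefix that all fault-free nodes have decided by time $t$ in every execution. The throughput is $\liminf b(t)/t$.

> The **bitwise capacity** $C_{bit}(G)$ is the supremum of the throughputs achievable with bitwise validity. The capacity with ordinary validity is $C_{con}(G)\ge C_{bit}(G)$.

For a set $F$ of $f$ nodes and a nonempty $T\subseteq V\setminus F$, let $I_F(T)$ be the capacity entering $T$ from $V\setminus(F\cup T)$. Define
$$
I^*=\min_{F,\ |T|\le f} I_F(T),\qquad
J=\min_{F,\ T_1\cap T_2=\emptyset}\big(I_F(T_1)+I_F(T_2)\big).
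$$
Let $U\ge J$ be the second minimum restricted to partitions $(T_1,T_2)$ of $V\setminus F$. Put $W=\min(I^*,J)$. We prove the following.

1. Every complete network has $W/(4n)\le C_{bit}\le 2.5W$. The supremum of $C_{con}/C_{bit}$ over complete networks is $\Theta(n)$ if $n\le3f+2$, and infinite otherwise. It exceeds 1 already for $n=4$.
2. A symmetric network whose positive capacities are within a factor $Q$ of each other has $C_{bit}=\Omega(C_{con}/Q)$, with an absolute constant. Theorem 6 gives a bound for arbitrary symmetric capacities. We do not know whether the loss is constant for all of those.
3. On every $(2f+1)$-connected graph with $n>3f$, the nodes can solve $L$ parallel instances of binary consensus with $O(nL)+\mathrm{poly}(n)$ bits.

A single binary instance needs $\Omega(nf)$ messages [6], so the third result shows that this cost can be amortized away. The term $nL$ is optimal [7]. It was known to be achievable with ordinary validity [3, 7, 15].

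For parallel instances, the best bound we know of is due to Dufay, Ghinea and Paramonov [4]. Its leading term is $O(nL\log n)$. It assumes a complete graph, collision-resistant hashing and, without signatures, $f<n/(3+\varepsilon)$. We remove the logarithm and all three restrictions. Their protocol takes $O(n)$ rounds and has a small additive term, which we do not claim. Our constants come from the regularity lemma and are very large.

We borrow dispute control from [8] and [1–3], and the equality check from [2]. Sparse pseudorandom sampling of inputs is also used in [4]. Our main new tool is a test of linear cost that certifies that *some fault-free node* holds a given bit.

## 2 Upper Bounds

Logarithms are binary. In this section we fix an algorithm and a time $t$, write $b=b(t)$, and set all input bits after the first $b$ to zero. We write $z$ for the first $b$ decided bits. The following argument is standard, and [2] proves the analogue of $C_{con}\le U$ for broadcast.

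**Lemma 1.** *Let $|F|=f$, and let $(T_1,T_2)$ partition $V\setminus F$. Suppose that two executions without faults, with inputs $x$ and $x'$, have the same traffic between $T_1$ and $T_2$ up to time $t$. Then they decide the same $z$. This $z$ is also decided in an execution in which $F$ is faulty, $T_1$ holds its inputs from $x$, and $T_2$ holds its inputs from $x'$.*

**Proof:** Let $F$ replay the first execution toward $T_1$ and the second toward $T_2$. Up to time $t$, each side sees its original execution. The two sides must agree. □

**Theorem 1.** *Every network satisfies $C_{con}\le\min(I^*,U)$ and $C_{bit}\le J/\log(4/3)$. In particular, $C_{bit}\le 2.5W$.*

**Proof:** The bound $I^*$ is Theorem 1 of [1]. By Lemma 1, the $2^b$ unanimous inputs produce distinct traffic across the partition that defines $U$. Hence $b\le tU$.

Now let $F,T_1,T_2$ attain $J$, and let $F$ be faulty and send only zeros. Give $T_1$ a uniform string $x$, and all other nodes an independent uniform string $y$. Let $m_i$ be the traffic entering $T_i$ from fault-free nodes. Then $z$ is a function of $(x,m_1)$ and also of $(y,m_2)$. Therefore
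$$H(z)\le I(x,m_1;\,y,m_2)\le H(m_1)+H(m_2)\le tJ .$$
A fixed string is a valid output with probability $(3/4)^b$. So $H(z)\ge b\log(4/3)$. □

The next bound limits *outgoing* capacity, which plays no role in $I^*$. Its proof uses the rectangle method of communication complexity.

**Theorem 2.** *For every nonempty $B\subset V$,*
$$\big(f+1-\lceil |B|/2\rceil\big)\,C_{bit}\le\sum_{u\notin B}\sum_{v}c_{uv}.$$

**Proof:** Put $k=f+1-\lceil|B|/2\rceil$. Give $\lceil|B|/2\rceil$ nodes of $B$ the all-zero string and the rest of $B$ the all-one string. Consider executions without faults as the other inputs vary.

The traffic sent by the nodes outside $B$ determines all traffic, and hence $z$. The inputs producing given traffic form a product $\prod_{u\notin B}A_u$.

For every input in this product, at least $f+1$ nodes hold $z_j$ in position $j$, since otherwise the holders could all be faulty. At least $k$ of them lie outside $B$. The inputs can be chosen independently, so at least $k$ of the sets $A_u$ are constant in position $j$. This holds for every $j$, so the product contains at most a fraction $2^{-kb}$ of all inputs. The traffic must therefore take at least $2^{kb}$ values. □

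The equality $C_{con}=I^*$ for complete 4-node networks [1] does not extend to bitwise validity.

**Theorem 3.** *Some complete 4-node network with $f=1$ has $C_{bit}<0.87\,I^*$.*

**Proof:** Name the nodes A, B, C, D. Give the links AB, BA, AC and BD capacity $\theta=0.001$, and the other eight links capacity 1. Then $I^*=1+\theta$.

Run the algorithm without faults on a random input $x$ with independent positions. For each $u\in\{0,1\}$, the bits of (A, B, C, D) in a position are
$$(u,\bar u,u,u),\qquad(\bar u,u,u,u),\qquad(u,\bar u,\bar u,u)$$
with probabilities $1/5$, $1/5$ and $1/10$. Thus $H(x)=b(\log5+1/5)$. In the first two types of position the output must be $u$. Conditioning on the types gives $H(z)\ge4b/5$.

Let $m_1$ be the traffic between {B} and {A, D}, and $m_2$ the traffic between {A} and {B, C}. Each has entropy at most $t(1+3\theta)$. By Lemma 1, each determines $z$. If $z_j=v$, then position $j$ is one of
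$$p_1=(v,\bar v,v,v),\quad q_1=(\bar v,v,v,\bar v),\quad p_2=(\bar v,v,v,v),\quad q_2=(v,\bar v,\bar v,v).$$

Among inputs with a given $m_1$, the patterns $p_1$ and $q_1$ cannot both occur in position $j$. Otherwise Lemma 1, with C faulty, makes A, B and D decide $v$ while all three hold $\bar v$. Likewise, $m_2$ excludes one of $p_2,q_2$. So $H(x\mid m_1,m_2)\le b$, and
$$2t(1+3\theta)\ge H(m_1,m_2)+I(m_1;m_2)\ge (H(x)-b)+H(z)\ge b\log5 .$$
Hence $C_{bit}\le2.006/\log5<0.87$. □

## 3 Capacity of Complete Networks

### 3.1 Generations and Diagnosis

This subsection applies to both classes of networks. In both, a node can reliably broadcast one bit at a cost of $\mathrm{poly}(n)$ bits, by running the protocol of [9] over vertex-disjoint paths [5].

The nodes keep a common set of *disputed* pairs, initially empty. Every disputed pair will contain a faulty node. A *candidate* is a set of $f$ nodes that meets every disputed pair. A node is *active* if it lies outside some candidate. Every $f$-set containing the faulty nodes is a candidate, so all fault-free nodes are active.

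We mark all pairs containing an inactive node as disputed, which does not change the candidates. Let $G'$ consist of the active nodes and the undisputed links. It contains $G-F$ for every candidate $F$.

We use two known tools.

- **Equality check** [2, Theorem 1]. Suppose that each active node holds an $L$-bit string. By exchanging linear combinations over $G'$ for time $(2/U+o(1))L$, the nodes can ensure the following. If two fault-free strings differ, a fault-free node raises an alarm. If all strings are equal and all nodes follow the protocol, nobody does.
- **Edmonds' branching theorem** (see [10]). Suppose that node $v$ has data of rate $r_v$, and that every nonempty set $Y$ has entering capacity at least $\sum_{v\notin Y}r_v$. Then all the data can be routed to all nodes, at rates arbitrarily close to these.

The input is divided into generations, each handled as follows.

1. A *data phase* runs on $G'$. It leaves each active node with a string $w$, and may raise alarms.
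2. The nodes run the equality check on $w$.
3. Each active node reliably broadcasts whether it raised an alarm. If nobody did, the output is computed from $w$.
4. Otherwise the nodes *diagnose*. Each active node reliably broadcasts its input and everything it sent and received in steps 1 and 2. The output is the bitwise majority of the reported inputs. Two nodes with conflicting reports are put in dispute. A node whose report or alarm bit contradicts the algorithm is put in dispute with everybody.

The output of step 4 is bitwise valid. If no new dispute arises, the reports describe a run in which everybody follows the algorithm and somebody raises an alarm. When no such run exists, there are at most $n^2$ diagnoses in total.

With long generations, steps 3 and 4 then have a negligible effect on throughput. A protocol with a fixed schedule can also be pipelined over many batches of positions. Its time per batch tends to the largest ratio of load to capacity on a link.

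Write $\rho(Y)$ for the capacity entering $Y$ in $G'$. Then
$$\rho(Y)\ge I_F(Y\setminus F)\quad\text{for every candidate }F\not\supseteq Y. \tag{1}$$
Every nonempty set of active nodes has such a candidate.

### 3.2 Ordinary Validity

Our examples need a crude lower bound on $C_{con}$. It follows the send-then-check pattern of [2].

**Lemma 2.** *Every complete network has $C_{con}\ge\min(I^*,U)/3$.*

**Proof:** Keep a set $S$ of at most $f$ outvoted nodes, initially empty. Active nodes outside $S$ take their own input as $w$. Acting as one source, they route it to the active nodes of $S$. By (1) and Edmonds' theorem, this can be done at any rate below $I^*$. The output is $w$.

In a diagnosis, look for an input reported by at least $n-f$ nodes, and add all nodes that reported another input to $S$. If there is no such input, or if now $|S|>f$, output zeros forever.

If the fault-free sequences are identical, only faulty nodes enter $S$ and the default is never used. This gives validity. Every diagnosis adds a dispute, enlarges $S$, or invokes the default, so there are boundedly many. The time per bit approaches $1/I^*+2/U$. □

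### 3.3 Bitwise Validity

**Theorem 4.** *Every complete network has $C_{bit}\ge W/(4n)$.*

**Proof:** Call a nonempty set $Y$ of active nodes *weak* if $\rho(Y)<W/2$. By (1), a weak set has $|Y\setminus F|>f$ for every candidate $F\not\supseteq Y$. Hence $|Y|>f$, and the inequality holds for all candidates. By (1) and the definition of $J$, no two weak sets are disjoint.

Put $r=W/(2n)$. Choose a nonempty active set $T$ minimizing $\rho(T)+r|T|$. Comparison with the set of all active nodes gives $\rho(T)<rn$, so $T$ is weak.

We claim that $\rho(Y)\ge r|T\setminus Y|$ for every nonempty active $Y$. If $Y\cap T=\emptyset$, then $Y$ is not weak, so $\rho(Y)\ge rn$. Otherwise, submodularity and the choice of $T$ give
$$\rho(Y)\ge\rho(Y\cap T)-\rho(T)\ge r|T\setminus Y| .$$

So in the data phase every node of $T$ can route its input to all active nodes at rate close to $r$. The string $w$ lists these inputs. If there is no alarm, all fault-free nodes hold the same list, and the entries of fault-free nodes are true.

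In each position the list splits $T$ into two classes. One of them lies in no candidate, because if one class lies in $F$, the other contains $T\setminus F$ and has more than $f$ nodes. Such a class has a fault-free member. The nodes decide its bit, preferring 0 if both classes qualify.

The time per position is asymptotically at most $1/r+2n/U\le4n/W$. □

### 3.4 Comparison of the Two Capacities

**Theorem 5.** *Let $P(n,f)$ be the supremum of $C_{con}/C_{bit}$ over complete networks. If $n\in\{3f+1,3f+2\}$, then $f/216\le P(n,f)\le4n$. If $n\ge3f+3$, then $P(n,f)=\infty$.*

**Proof:** Let $n\le3f+2$. Two disjoint subsets of $V\setminus F$ that both have more than $f$ nodes must partition it. Hence $W=\min(I^*,U)$, and Theorems 1 and 4 give $P\le4n$.

For the lower bound, take a set $B$ of $f+\lceil f/2\rceil$ nodes. Give the links leaving its nodes capacity $n^2$, and all other links capacity 1. Consider $F$ and $T$ with $|T|\le f$.

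- If $B\not\subseteq F\cup T$, then $I_F(T)\ge n^2$.
- Otherwise $|T|\ge f/2$, and $I_F(T)\ge f(f+1)/2$.

A partition with both sides larger than $f$ has capacity at least $2(f+1)^2$. So Lemma 2 gives $C_{con}\ge f(f+1)/6$. Since $f+1-\lceil|B|/2\rceil\ge(f+1)/4$, Theorem 2 gives
$$C_{bit}\le 4n^2/(f+1)\le36(f+1).$$

Now let $n\ge3f+3$. Choose disjoint sets $F_0,T_1,T_2$ of sizes $f,f+1,f+1$. For $i=1,2$, give capacity 1 to the links entering $T_i$ from outside $F_0\cup T_i$. Give all other links capacity $\Lambda$. Then $J\le n^2$, so $C_{bit}\le2.5n^2$.

Every node has at least $2f$ incoming links of capacity $\Lambda$, so $I^*\ge\Lambda$. At least $f+1$ nodes receive such a link from every other node, so $U\ge\Lambda$. Thus $C_{con}\ge\Lambda/3$, and $\Lambda$ is arbitrary. □

## 4 Capacity of Symmetric Networks

We treat a symmetric network as an undirected graph with edge capacities $c_e$. Let $\Delta_k$ be the minimum, over all nodes, of the capacity left at a node after its $k$ largest edges are deleted. Then
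$$C_{bit}\le C_{con}\le U\le2\Delta_f .$$

**Theorem 6.** *For every $\varepsilon\in(0,1]$ there is a constant $c(\varepsilon)>0$, independent of $n$ and $f$, such that every symmetric network has*
$$C_{bit}\ge c(\varepsilon)\min\big(U,\ \Delta_{\lfloor(1+\varepsilon)f\rfloor}\big).$$

We first fix some terms. Consider a graph in which some edges are disputed.

1. A *test* is a protocol with a fixed schedule on the undisputed edges. Each node knows whether it belongs to a set $X$ of *supporters*, and finally accepts or rejects. The *cost* is the number of bits sent.
2. The set $X$ *passes* if all nodes accept when all follow the protocol.
3. A set $F$ *defeats* the test if it meets every disputed edge and can behave so that all other nodes accept, although none of them is a supporter.
4. A family of tests is *decisive* if no set of at most $f$ nodes defeats any member and, for every $X$, either $X$ or its complement passes some member.

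We will construct a decisive family with $O(1)$ members and total cost $O(n)$. We start with one regular pair, continue with graphs on $O(f)$ nodes, and reach general graphs through minors.

### 4.1 Testing a Regular Pair

Let $(Y,Z)$ be a bipartite graph of edge density $d$ with $|Y|=|Z|=m$. It is *$\sigma$-regular* if any two subsets of size at least $\sigma m$, one on each side, span density within $\sigma$ of $d$. This implies
$$\big|e(Y',Z')-d|Y'||Z'|\big|\le\sigma m^2\quad\text{for all }Y'\subseteq Y,\ Z'\subseteq Z. \tag{2}$$
Given $0<\eta\le1/10$, put
$$\sigma=\eta^8/10^4,\qquad a=9/\sigma^2,\qquad\beta=2\sigma/\eta^2,\qquad\kappa=\lceil6a\sqrt\beta\,\rceil .$$
These values satisfy $10\le\kappa\le\eta^3a/10$.

**Lemma 3.** *Let $(Y,Z)$ be $\sigma$-regular with $d\ge\eta$ and $m\ge a$. For every $\alpha\in[0,1]$ and every set of disputed edges, there is a test of cost $O_\eta(m)$ such that:*

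- *$X$ passes whenever $|X\cap Y|\ge\alpha m$;*
- *no $F$ with $|F\cap Y|\le(\alpha-2\eta)m$ and $|Z\setminus F|\ge\eta m$ defeats it.*

Each node of $Z$ will sample a few nodes of $Y$. Some samples will be misleading even when nobody is faulty, so a bad sample cannot be grounds for rejection. Instead, the test checks a certificate that bad samples are rare.

**Proof:** *The sample.* We fix a set of *sampled* edges, counted by $e'$, such that for all $Y'\subseteq Y$ and $Z'\subseteq Z$,
$$\big|e'(Y',Z')-\tfrac{ad}{m}|Y'||Z'|\big|\le2\sigma am, \tag{3}$$
$$e'(Y',Z')\le\kappa(|Y'|+|Z'|)\quad\text{if }|Z'|\le\beta m. \tag{4}$$

To see that one exists, keep each edge independently with probability $a/m$. By (2) and the Chernoff bound, (3) fails with probability at most $4^m\cdot2e^{-\sigma^2am/3}<1/2$.

For (4), put $s=|Y'|+|Z'|\le2m$. The mean $\mu$ of $e'(Y',Z')$ is at most $as\min(\beta,s/m)\le as\sqrt{\beta s/m}$. So this pair violates (4) with probability at most
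$$\Big(\frac{e\mu}{\kappa s}\Big)^{\kappa s}\le\Big(\frac{s}{4m}\Big)^{\kappa s/2}.$$
There are at most $\binom{2m}{s}\le(4m/s)^{2s}$ pairs of size $s$. Hence (4) fails with probability at most $\sum_{s\ge1}8^{-s}=1/7$.

*The core.* In the whole pair, repeatedly delete a node with fewer than $\sigma m$ undisputed edges to the remaining nodes. The remaining nodes and undisputed edges form the *core*. At most $2\sigma m^2$ undisputed edges touch deleted nodes.

Each component of the core has diameter at most $6/\sigma$, since the neighborhoods of every third node on a shortest path are disjoint. Choose a leader in each component. Call a sampled edge *live* if it belongs to the core.

*The test.*

1. Each node of $Y$ sends 1 on its undisputed sampled edges if it is a supporter, and 0 otherwise. The *score* of $z\in Z$ is the number of its sampled edges that are disputed or delivered a 1. Node $z$ is *doubtful* if its score is below $(\alpha-\eta)ad$.
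2. For each live edge, its end in $Z$ tells the leader whether it is doubtful. The leader assigns each edge so flagged to one of its ends, with at most $\kappa$ edges per node if possible. It returns one bit per live edge to the end in $Z$. These bits travel on shortest paths in the core.
3. A doubtful node has one *charge* for each of its live edges. It keeps the charge or passes it across the edge, as the leader said. This takes one bit per live edge.
4. A node rejects exactly when it ends up with more than $\kappa$ charges.

There are at most $2am$ sampled edges, and each costs at most $2+12/\sigma$ bits.

*Passing.* Let $|X\cap Y|\ge\alpha m$, and let $Z'$ be the set of doubtful nodes. By (3),
$$\alpha ad|Z'|-2\sigma am\le e'(X\cap Y,Z')\le(\alpha-\eta)ad|Z'| .$$
Hence $|Z'|\le\beta m$. By (4) and Hall's theorem, every leader finds an assignment with at most $\kappa$ edges per node. All nodes accept.

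*No defeat.* Let $F$ satisfy the stated inequalities, meet every disputed edge, and contain all supporters. The score of $z\notin F$ is at most $e'(F\cap Y,\{z\})$. So the set $Z''$ of nodes in $Z\setminus F$ that are not doubtful satisfies
$$(\alpha-\eta)ad|Z''|\le(\alpha-2\eta)ad|Z''|+2\sigma am .$$
Hence $|Z''|\le\beta m$.

We have $|Y\setminus F|\ge2\eta m$ and $|Z\setminus F|\ge\eta m$, and all edges between these sets are undisputed. By (2), each of them loses at most $3\sigma m/\eta^2\le2\beta m$ nodes when the core is formed. So the core contains at least $\eta m$ nodes of $Y\setminus F$ and at least $\eta m/2$ doubtful nodes of $Z\setminus F$. By (3), these two sets span at least
$$(\eta^3/2-2\sigma)am>2\kappa m$$
live edges. Whatever the leaders and relays do, each such edge leaves a charge at one of its two fault-free ends. Some fault-free node therefore rejects. □

### 4.2 Testing a Committee

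For $M\ge1$, an *$M$-committee* is a graph on at most $Mf$ nodes with a set $B$ of *voters* that has the following property. For every set $F$ of at most $f$ nodes, at least $|B|/2+5f/4$ voters have at least $f/M$ neighbors outside $F$.

**Lemma 4.** *If $f$ is large enough in terms of $M$, then every $M$-committee, with any disputed edges, has a decisive family of $O_M(1)$ tests of total cost $O_M(f)$.*

**Proof:** Let the committee have $N$ nodes, and put $\eta=1/(100M^2)$. The degree form of Szemerédi's regularity lemma [11] gives a partition $V_0,\dots,V_k$ and a spanning subgraph with these properties:

- $k=O_\sigma(1)$ and $|V_0|\le\sigma N$;
- $V_1,\dots,V_k$ have a common size $m$ and contain no edges;
- each pair of these classes is $\sigma$-regular, with density either 0 or more than $\eta$;
- every node has lost at most $(\eta+\sigma)N$ edges.

Since $N\ge f$, we have $m\ge a$ for large $f$.

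For each $X$ with $|X\cap B|\ge|B|/2$, let $\alpha_i$ be $|X\cap V_i|/m$ rounded down to a multiple of $\eta$. The test for $(\alpha_1,\dots,\alpha_k)$ runs Lemma 3 on every ordered pair $(V_i,V_j)$ of positive density, with threshold $\alpha_i$. A node accepts if it accepts in all these runs.

There are $O_M(1)$ such tests, each of cost $O_M(f)$. Each such $X$ passes its own test. Every set or its complement contains at least half of the voters.

Suppose that $F$, with $|F|\le f$, defeats the test defined from $X$. Let $X'$ consist of the voters in $X$ with at least $f/M$ neighbors outside $F$. Then $|X'|\ge5f/4$.

Take $v\in X'\cap V_i$ with $i\ge1$, and consider its neighbors outside $F$. At most $(\eta+\sigma)N$ are lost in the subgraph, and at most $\sigma N$ lie in $V_0$. At most $\eta N$ lie in classes with $|V_j\setminus F|<\eta m$. These numbers sum to at most $4\eta N<f/M$. So $V_i$ forms a pair of positive density with some $V_j$ satisfying $|V_j\setminus F|\ge\eta m$. Lemma 3 now gives
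$$|F\cap V_i|>(\alpha_i-2\eta)m\ge|X'\cap V_i|-3\eta m .$$
Summing over the classes that meet $X'$ gives $|F|\ge|X'|-4\eta N>f$, a contradiction. □

### 4.3 Finding a Committee

In this subsection, the *density* of a graph is its number of edges divided by its number of nodes. The nodes of a minor correspond to disjoint connected *branch sets*. We need two known results.

- **Mader** [13]. A graph of density at least $h$, where $h$ is a positive integer, has a minor with at most $2h$ nodes and minimum degree at least $h$. Indeed, in a minimal minor of density at least $h$, every edge lies in at least $h$ triangles and some node has degree between 1 and $2h$. Take that node's neighborhood.
- **Norin, Postle and Song** [12, Theorem 2.4 with $\delta=1$]. There is an absolute constant $C_0$ with the following property. For every $s>0$, a graph of density $d\ge C_0$ has a minor of density at least $sd$, or a subgraph with at most $C_0s^3d$ nodes and density at least $d/(C_0s)$.

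Call a graph on $n>3f$ nodes *$\varepsilon$-rich* if at least $0.9n$ of its nodes have degree greater than $(1+\varepsilon)f$.

**Lemma 5.** *For every $\varepsilon\in(0,1]$ there is $M$ such that, for $f\ge M$, every $\varepsilon$-rich graph $\Gamma$ has an $M$-committee as a minor, with branch sets of size at most $Mn/f$.*

**Proof:** Put $\gamma=\varepsilon/100$. Applying the second result with $s=10f/d$ gives an integer $C_1=C_1(\varepsilon)$ with the following property for large $f$. Every graph of density at least $\gamma f$ has either a minor of density at least $10f$, or a *small* subgraph, meaning one with at most $C_1f$ nodes and density at least $f/C_1$. Put $r=80C_1$.

If $n\le10rC_1f$, take $\Gamma$ itself, with the nodes of degree greater than $(1+\varepsilon)f$ as voters. There are more than $2.7f$ of them, and each has more than $\varepsilon f$ neighbors outside any $F$.

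Otherwise, remove disjoint small subgraphs one at a time, at most $r$ in all. Let $A$ be the set of removed nodes, so that $|A|<n/10$. The process reaches one of three cases.

*Case 1: $\Gamma-A$ has fewer than $\gamma fn$ edges.* At least $0.8n$ nodes outside $A$ have degree greater than $(1+\varepsilon)f$ in $\Gamma$. At most $4\gamma n/\varepsilon=n/25$ of them have $\varepsilon f/2$ or more neighbors outside $A$. Let $B$ consist of $3f$ of the others. Each has more than $(1+\varepsilon/2)f$ neighbors in $A$. So $\Gamma[A\cup B]$ is a committee with voters $B$.

*Case 2: $\Gamma-A$ has a minor of density at least $h=10f$.* Apply Mader's result, and discard the branch sets with more than $2n/h$ nodes. Fewer than $h/2$ are discarded. What remains has between $5f$ and $20f$ nodes, and minimum degree greater than $5f$. With all nodes as voters, it is a committee.

*Case 3: $r$ small subgraphs have been removed.* Apply Mader's result to each of them with $h=\lfloor f/C_1\rfloor\ge f/(2C_1)$. Again discard the branch sets with more than $2n/h$ nodes. This leaves $r$ disjoint pieces, each with at most $2h$ nodes and minimum degree greater than $h/2$. Their total size $N$ lies between $20f$ and $160f$. Make all their nodes voters.

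A node with fewer than $h/4$ neighbors outside $F$ lies in a piece containing more than $h/4$ members of $F$. There are at most $4f/h$ such pieces, with at most $8f$ nodes in all. Since $N-8f\ge N/2+2f$, the union of the pieces is a committee.

In every case, the required $M$ depends only on $\varepsilon$. □

**Lemma 6.** *For every $\varepsilon\in(0,1]$ there is $K$ such that every $\varepsilon$-rich graph, with any disputed edges, has a decisive family of at most $K$ tests of total cost at most $Kn$.*

**Proof:** Suppose first that $f$ is bounded in terms of $\varepsilon$. Fix $2f+1$ nodes and take one test for each $(f+1)$-subset of them. A member of the subset accepts exactly when it is a supporter, and all other nodes accept. This family is decisive and has cost zero.

For large $f$, take the minor from Lemma 5. Choose a root in each branch set to play the corresponding committee node, using its own input. All other nodes relay and accept. Each committee edge becomes a path of length at most $2Mn/f$ inside its two branch sets. It counts as disputed if that path contains a disputed edge.

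Simulating Lemma 4 then costs $O_\varepsilon(n)$ bits. If $F$ defeated a simulated test, the at most $|F|$ branch sets that meet $F$ would defeat the original test. □

### 4.4 Throughput Analysis

**Proof of Theorem 6:** Put $k=\lfloor(1+\varepsilon)f\rfloor$ and $\Delta=\Delta_k$, and take $K$ from Lemma 6. We use the generations of Section 3.1, with the following data phase for each position.

1. Run every test of a decisive family twice, once for each bit $v$. The supporters are the nodes with input $v$. Inactive nodes have no undisputed edges, and are regarded as holding 0.
2. Compute the AND of the active nodes' verdicts along a spanning tree of $G'$. The root chooses a pair (bit, test) that all of them accepted, and sends it down the tree.
3. A node raises an alarm unless it accepted the run named by the pair it received.

The string $w$ lists these pairs, and the output consists of their bits.

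*Correctness.* If everybody follows the algorithm, a suitable pair exists and there is no alarm. Conversely, suppose that no alarm is raised. Then all fault-free nodes hold the same pair and accepted the run it names. The faulty set cannot defeat that test, so some fault-free node holds the decided bit.

*Time for step 1.* We spread the load by varying the family across positions. Fix the disputes. Assign arbitrary positive prices $\ell_e$ to the edges, and put $\Phi=\sum_ec_e\ell_e$. Call an edge *cheap* if $\ell_e\le20\Phi/(\Delta n)$.

At a node with at most $k$ cheap edges, the other edges have total capacity at least $\Delta$. They contribute more than $20\Phi/n$ to $\Phi$. Each edge has two ends, so there are at most $n/10$ such nodes. The cheap edges therefore form an $\varepsilon$-rich graph. Lemma 6 gives a decisive family whose edge loads $g_e$ satisfy
$$\sum_e\ell_eg_e\le\frac{20K}{\Delta}\sum_e\ell_ec_e .$$

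Only finitely many integer load vectors have total at most $Kn$. By the minimax theorem, some mixture of decisive families, each with at most $K$ tests, has average load at most $20Kc_e/\Delta$ on every edge. Assign families to positions in approximately these proportions. Step 1 then takes time $O(K/\Delta)$ per position.

*Time for step 2.* Consider a cut of $G'$, with nodes $u_1,u_2$ on opposite sides. Choose candidates $F_i\not\ni u_i$. Some node lies outside $F_1\cup F_2$, and it is separated from $u_1$ or from $u_2$. So the cut splits $V\setminus F_1$ or $V\setminus F_2$, and its edges have total capacity at least $U/2$.

By the theorem of Nash-Williams and Tutte (see [10]), a graph with minimum cut $\lambda$ has a fractional packing of spanning trees of weight $\lambda/2$. Distribute the positions over such a packing of weight $U/4$. Step 2 then takes time $O(K/U)$ per position.

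The equality check also takes time $O(K/U)$ per position. The total is $O(K/\min(U,\Delta))$. □

**Corollary 1.** *If the positive capacities of a symmetric network are within a factor $Q$ of each other, then $C_{bit}\ge\frac{c(1/2)}{4Q}\,C_{con}$.*

**Proof:** Every degree $g$ is at least $2f+1$, so $g-3f/2\ge(g-f)/2$. Hence $\Delta_{\lfloor3f/2\rfloor}\ge\Delta_f/(2Q)\ge U/(4Q)$. Apply Theorems 6 and 1. □

**Corollary 2.** *On every $(2f+1)$-connected undirected graph with $n>3f$, there is a deterministic, error-free, synchronous algorithm for $L$ parallel instances of binary consensus in which the fault-free nodes send $O(nL)+\mathrm{poly}(n)$ bits.*

**Proof:** Pass to a $(2f+1)$-connected spanning subgraph with at most $(2f+1)n$ edges [14], and give its edges capacity 1. This graph is 1-rich and has $U\ge2(f+1)$. Run the algorithm above with one decisive family and one spanning tree per generation. The data phase costs $O(n)$ bits per position.

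The equality check of [2] splits $w$ into $f+1$ symbols and sends one coded symbol on each link. By Theorem 1 of [2], it is enough that a symbol has more than $\log\big(n^2\binom nf\big)$ bits. Since $w$ has $O(1)$ bits per position, the check also costs $O(n)$ bits per position.

Choose the generation length to be a polynomial in $n$ large enough for these symbols and to absorb the alarm broadcasts. The at most $n^2$ diagnoses and the padding of the last generation cost $\mathrm{poly}(n)$ bits in total. □
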